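# The Runner-Up Word Identifies Keyword Effects under Hidden Confounding When Word Vectors Have a Smooth Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A claim description can be turned into covariates by recording, for each keyword, its largest cosine similarity with a word in the description. The curves of a generalised additive model in these covariates are then read as keyword effects. That reading is in doubt, because the covariates are numerous and dependent, and because unrecorded circumstances drive both the wording and the loss. In this paper, we show that the second-largest similarity addresses both difficulties. We assume an identity or log link, bounded Lipschitz effects, and word vectors of dimension at least seven with a smooth density given the hidden variables. Consider a keyword that lies in no plane spanned by two others, and an interval of similarities below one on which ties for the best match have positive density. On that interval, the keyword's curve is determined up to a constant by one bivariate regression, without sparsity or a model for the hidden variables. For independent claims and a fixed, sufficiently large embedding dimension, the resulting estimator attains the minimax rate. This is the rate for a single curve, up to a sharp threshold on how crowded the dictionary is. We also obtain simultaneous confidence bands and, for the identity link, the order of the smallest angle at which near-synonyms can be separated.

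**Keywords:** Confidence bands; Generalised additive models; Hidden confounding; High dimensional; Loss modelling; Minimax rate; Word embedding; Word similarity

## 1. Introduction

An actuary who models losses from claim descriptions usually wants to know which circumstances make a claim expensive. Lee et al. (2019) proposed scoring each description against a keyword by its best-matching word. Manski et al. (2021) used 1,998 keywords at once, and fitted a generalised additive model (GAM) by a group lasso, an adaptive group lasso, and a smoothing step. They argued that the fitted curves can guide loss prevention. Their theory assumes sparsity and an eigenvalue condition, and they note that a theory of confidence bands is missing.

There are two obstacles to interpreting such a curve. First, thousands of covariates are computed from the same few word vectors, and related words move together. Second, a severe storm changes both the loss and the language used to report it. The curve for *orchards* may therefore reflect neighbouring keywords, or something that was never recorded.

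The literature on additive models handles these obstacles by assumption. With a fixed number of covariates and no confounding, each curve can be estimated at the univariate rate (Horowitz & Mammen, 2004). In high dimensions, sparsity and design conditions give consistent selection (Huang et al., 2010) and inference for a curve (Bach et al., 2020; Lu et al., 2020; Gregory et al., 2021). Ferrere et al. (2026) drop sparsity, but need fewer covariates than observations and a joint density bounded above and below. Scheidegger et al. (2024) allow hidden confounders in a sparse model, provided that a few of them act linearly on many covariates.

None of these results uses the fact that a covariate is a maximum. Suppose that two words are almost tied as the best match to a keyword. Moving the winner towards the keyword changes the covariate, while moving the runner-up does not. We prove that, on average, the two moves have the same first-order effect on everything else, including the hidden variables and all the other keywords. The difference between the two slopes is therefore the slope of the keyword's own curve.

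The closest earlier idea is the regression kink design (Card et al., 2015), which identifies a marginal effect at a kink in a policy rule. Our main assumption, a smooth density given the unobservables, comes from that literature (Lee, 2008). Here the kinks are the ties. They occur at every level of the covariate, so they determine the whole curve. The other keywords have kinks too, and we show that these average out to a smooth function, using integration by parts in the manner of Malliavin (1978). Integrating a locally identified derivative is also the approach of Zhang et al. (2024), whose confounders are observed. Rolnick & Kording (2020) use kinks to recover a neural network from noiseless queries.

In summary, we obtain three results for identity and log links, under the smoothness, boundedness, and tie conditions of section 3.1. Theorem 1 identifies each curve by an explicit formula. Theorem 2 gives a finite-sample bound for an estimator that never fits the other keywords. Theorem 3 shows that, for $n$ independent claims and $p\ge n$ keywords with $p$ polynomial in $n$, the minimax uniform error has order

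$$\left(\frac{\log n}{n}\right)^{\alpha/(2\alpha+1)}+B^{3/(2r+3)}\left(\frac{\log n}{n}\right)^{r/(2r+3)}$$

as long as the second term is at most one. Here $\alpha$ is the smoothness of the curves, the word density has $r+1$ derivatives, the embedding dimension is fixed and at least $3r+4$, and $B\ge2$ bounds the crowding of the dictionary. The first term is the rate of Stone (1982) for one curve. It can dominate even when there are many more active keywords than claims.

The paper is organised as follows. Section 2 describes the data, section 3 gives the model and the estimator, and section 4 states the guarantees. Section 5 discusses their scope, and section 6 concludes. The proofs are in the Appendix.

## 2. Data and Pre-processing

Claim $i\in\{1,\dots,n\}$ has a response $y_i$ and a description $D_i=(b_{i1},\dots,b_{iS_i})$. The word vectors lie on the unit sphere $\mathbb S\subset\mathbb R^d$, as do the non-random keywords $w_1,\dots,w_p$. The covariates are

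$$X_{ij}=\max_{l}\,w_j\cdot b_{il}\tag{1}$$

We also keep the gap $T_{ij}\ge0$ between the largest and second-largest similarities in (1).

A known set of positions in each description is called *free*. These are the words whose vectors are treated as continuously distributed. There are two examples to keep in mind.

- **Contextual embeddings.** Each occurrence of a word has its own vector. All words are free, and claims are independent.
- **Static embeddings.** The texts are fixed, with repeated words in a description removed. The vectors of keywords and frequent words are also fixed. Each remaining word is free, and its vector is drawn once, independently, from a smooth density around its nominal position.

Fix a cut-off $a$ and an interval $I=[x_0,x_1]$, with $-1<a<x_0<x_1<1$. Let $F_{ij}$ be the event that every word whose similarity with $w_j$ exceeds $a$ is free. Let $E_{ij}\subset F_{ij}$ be the event that there are also exactly two such words. Dropping the index $i$ refers to a claim chosen uniformly from the $n$ claims. Define

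$$\mu_j(x)=\mathbb E[y\mid X_j=x,F_j],\qquad m_j(x,t)=\mathbb E[y\mid X_j=x,T_j=t,E_j]\tag{2}$$

When all words are free, $\mu_j$ is the ordinary regression of the response on one covariate. Let $q_j(x,t)$ be the density of the measure $\mathbb P\{(X_j,T_j)\in\cdot\,,E_j\}$. We use the continuous versions of these functions, which are constructed in Lemma A.2.

## 3. Methodology

Section 3.1 specifies the model. Section 3.2 gives the identification formula, and section 3.3 turns it into an estimator.

### 3.1 Generalised additive model with hidden variables

Let $\xi_i$ be a hidden random element with values in an arbitrary space. We consider the model

$$g\big(\mathbb E[y_i\mid D_i,\xi_i]\big)=H(\xi_i,D_i)+\sum_{k=1}^p f_k(X_{ik})\tag{3}$$

where $g$ is the identity or the logarithm. The unknown term $H$ holds the hidden circumstances, together with any smooth feature of the text that the keywords miss. The usual GAM has constant $H$.

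Fix an integer $r\ge1$, a smoothness $1\le\alpha\le r+1$, and a bound $M\ge1$. Positive constants $c,C$ may change from line to line, and depend only on $d,r,\alpha,M,a$, and $I$.

**Assumption 1.** We have $d\ge3r+4$. The element $\xi_i$ determines the length of $D_i$, its free positions, and its non-free vectors. There are at most $M$ free positions. Given $\xi_i$, the free vectors have a joint density $\pi_i$ with respect to the uniform distribution. As functions of the free vectors, $\pi_i$ and $H$ have continuous derivatives of orders $0,\dots,r+1$, all bounded by $M$.

**Assumption 2.** On $[-1,1]$, each $f_k$ is bounded by $M$ and has Lipschitz constant $L_k\le M$. On $I$, its Hölder norm of order $\alpha$ is at most $M$, where order one means Lipschitz. For all values of the free vectors, $|\sum_kf_k(X_{ik})|\le M$. Also, $\mathbb E[|y_i|^l\mid D_i,\xi_i]\le l!\,M^l$ for all integers $l\ge1$.

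**Assumption 3.** For the keyword $j$ under study, $q_j(x,0)\ge1/M$ for all $x\in I$.

**Assumption 4.** The triples $(y_i,D_i,\xi_i)$ are functions of independent random elements, none of which enters more than $\chi$ triples. We write $N=n/\chi$.

The words of a description need not be independent or exchangeable. Independent claims have $\chi=1$. In the static example, with claims otherwise independent, $\chi$ is the largest number of descriptions that share a free word.

For a set $K$ of keywords other than $j$, let $\tau_j(K)$ be the distance from $w_j$ to their linear span. The *crowding* around keyword $j$ is

$$B_j=\sum_{K}\tau_j(K)^{-r}\prod_{k\in K}L_k\tag{4}$$

The sum is over $|K|\le1$ for the identity link, and over $|K|\le r+1$ for the log link. The empty set contributes one, and sets containing a keyword with $L_k=0$ are omitted. For the identity link, this reads

$$B_j=1+\sum_{k\ne j}\frac{L_k}{\sin^r\theta_{jk}}$$

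where $\theta_{jk}$ is the angle between the two keywords.

### 3.2 The runner-up identity

**Theorem 1.** *Under Assumptions 1–3, if $B_j<\infty$, then there is a constant $c_j$ with $|c_j|\le3M$ such that*

$$f_j(x)+c_j=g\big(m_j(x,0)\big)+2\int_{x_0}^x\frac{\partial}{\partial t}g\big(m_j(u,t)\big)\Big|_{t=0}\,du,\qquad x\in I\tag{5}$$

In words, the slope of $f_j$ is the slope of $g(m_j)$ in the best similarity minus its slope in the runner-up similarity, evaluated at a tie. No other keyword appears in (5), so the others need not even be known.

For identification we may take $r=1$ and $d\ge7$. Under the identity link, $B_j<\infty$ says that no other active keyword is parallel to $w_j$. Under the log link, it says that $w_j$ is not a linear combination of at most two other active keywords.

We write $f_j^\circ=f_j+c_j$ and $\Delta_j=f_j^\circ-g(\mu_j)$. Thus $\Delta_j$ is the correction that turns the marginal regression into the true curve.

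### 3.3 Learning framework

Choose bandwidths $0<h\le\eta$ and a number $\Lambda\ge\log n$, where $n\ge3$. Put $\delta=\sqrt{\Lambda/(N\eta^3)}$. Every fit below is a least squares fit of $y_i$ by a polynomial of total degree at most $r$.

#### 3.3.1 Stage 1 – the marginal smoother

Divide $I$ into $\lceil|I|/h\rceil$ equal bins. In each bin, fit a polynomial in $X_{ij}$ to the claims satisfying $F_{ij}$. Call the result $\hat\mu_j$.

#### 3.3.2 Stage 2 – the near ties

Divide $I$ into $\lceil|I|/\eta\rceil$ equal *blocks*, and each block into $\lceil1/\delta\rceil$ equal *columns*. Repeat stage 1 on the columns to obtain $\tilde\mu_j$. In each column, also fit a polynomial in $(X_{ij},T_{ij})$ to the claims satisfying $E_{ij}$ and $T_{ij}\le\eta$. Call the result $\tilde m_j$.

#### 3.3.3 Stage 3 – the correction

Let $\Pi$ be the $L^2(I)$ projection onto functions that are polynomials of degree at most $r$ on each block. Define

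$$\hat\Delta_j(x)=\Pi\big[g(\tilde m_j(\cdot,0))-g(\tilde\mu_j)\big](x)+2\int_{x_0}^x g'\big(\tilde m_j(u,0)\big)\,\partial_t\tilde m_j(u,0)\,du\tag{6}$$

The estimator is $\hat f_j=g(\hat\mu_j)+\hat\Delta_j$. If a fit is singular or a logarithm is undefined, we set both estimates to zero. The keywords can be processed in parallel.

#### 3.3.4 Tuning parameters

Given a bound $B\ge B_j$, the choices that balance the errors are

$$\eta=\Big(\frac{\Lambda}{NB^2}\Big)^{1/(2r+3)},\qquad h=\min\Big\{\Big(\frac{\Lambda}{N}\Big)^{1/(2\alpha+1)},\eta\Big\}\tag{7}$$

To treat all keywords simultaneously, we take $\Lambda=\log(np)$.

## 4. Theoretical Analysis

Write $\|u\|_I=\sup_I|u|$ and $\operatorname{osc}(u)=\sup_Iu-\inf_Iu$. Define

$$e_1=h^\alpha+\sqrt{\frac{\Lambda}{Nh}},\qquad e_2=B\eta^r+\delta,\qquad \mathcal R(u,B)=u^{\alpha/(2\alpha+1)}+B^{3/(2r+3)}u^{r/(2r+3)}$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold, $B_j\le B$, and $e_1+e_2\le c$. With probability at least $1-\exp(-\Lambda)$,*

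$$\|\hat\Delta_j-\Delta_j\|_I\le Ce_2,\qquad \|\hat f_j-f_j^\circ\|_I\le C(e_1+e_2)\tag{8}$$

*For the choices (7), $e_1+e_2\le C\mathcal R(\Lambda/N,B)$.*

The term $e_1$ is the usual error of a univariate smoother. The term $e_2$ is the whole cost of the other keywords and the hidden variables.

Neither term can be improved. Let $\mathcal M(p,B)$ be the class of models with $p$ keywords, independent and identically distributed claims, and all words free, in which Assumptions 1–3 and $B_j\le B$ hold for every $j$. The dictionary may vary over the class and is known to the estimator.

**Theorem 3.** *Let $M$ be sufficiently large. For either link and all large $n$, uniformly over $n\le p\le n^M$ and $2\le B\le(n/\log n)^{r/3}$,*

$$c\,\mathcal R\Big(\frac{\log n}{n},B\Big)\le\inf_{\hat f}\sup_{\mathcal M(p,B)}\mathbb E\max_j\operatorname{osc}(\hat f_j-f_j)\le C\,\mathcal R\Big(\frac{\log n}{n},B\Big)\tag{9}$$

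*The lower bound holds even when $H=0$.*

Thus hidden confounding does not change the minimax rate. Comparing the two terms of $\mathcal R$, the univariate rate is attainable exactly when

$$B=O\big((n/\log n)^{(r-3\alpha)/(6\alpha+3)}\big)\tag{10}$$

Throughout this range, $h=(\Lambda/n)^{1/(2\alpha+1)}$ and $\eta=h^{1/3}$ attain it without knowledge of $B$.

For example, take the identity link and evenly spread keywords, with $\sin\theta_{jk}\ge cp^{-1/(d-1)}$. By a volume comparison, at most $Cpt^{d-1}$ other keywords have $\sin\theta_{jk}\le t$. Summing over dyadic $t$ gives $B_j\le Cp$. With $d=300$, $\alpha=2$, and $r=36$, condition (10) therefore allows $p=n^2$ keywords, all of them active.

**Corollary 1 (Bands and selection).** *Let the conditions of Theorem 2 hold for every $j$, with $\Lambda=\log(np)$, and put $e=C(e_1+e_2)$.*

*(a) With probability at least $1-1/n$, the bands $\hat f_j\pm e$ contain $f_j^\circ$ on $I$ for all $j$. On the same event, the rule $\operatorname{osc}(\hat f_j)>2e$ selects every keyword with $\operatorname{osc}(f_j)>4e$, and none whose curve is constant on $I$.*

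*(b) Take any bands that contain all the marginal curves $g(\mu_j)$ on $I$ with probability at least $1-\beta$. Shift them by $\hat\Delta_j$ and widen them by $Ce_2$ on each side. They then contain all the $f_j^\circ$ with probability at least $1-\beta-1/n$.*

Part (b) reduces inference in the high-dimensional model to univariate inference. If $r>3\alpha$, $B$ is bounded, and $\eta$ is as in (7), the widening is smaller than the univariate rate by a power of $\Lambda/N$.

**Corollary 2 (Near-synonyms).** *Let $M$ be sufficiently large and let $\theta_n\to0$. Consider all identity-link models with independent and identically distributed claims that satisfy Assumptions 1–3 for every $j$, together with*

$$p\le n^M,\qquad \sum_kL_k\le M,\qquad \min_{j\ne k}\sin\theta_{jk}\ge\theta_n$$

*The minimax risk for the loss in (9) tends to zero if and only if $n\theta_n^3/\log n\to\infty$.*

The last result is the kind of inequality that eigenvalue assumptions are used to supply.

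**Corollary 3 (Prediction determines the curves).** *Let $(H,f_1,\dots,f_p)$ and $(\tilde H,\tilde f_1,\dots,\tilde f_p)$ satisfy Assumptions 1–3 with $B_j\le B$, for the same dictionary and the same law of $(D,\xi)$. If the right-hand sides of (3) differ by at most $\varepsilon>0$ in $L^2$, then $\operatorname{osc}(f_j-\tilde f_j)\le C\mathcal R(\varepsilon^2,B)$.*

## 5. Discussion

The response and the usual design matrix are not enough for identification. Take one keyword, two independent uniform words, the identity link, and a binary response. In one model, let $f_1=0$ and $H=\frac12+\frac18w_1\cdot(b_1+b_2)$. In another, let the hidden term be zero and the curve be the strictly increasing function $\mathbb E[H\mid X_1=x]$. The two models give the same law of $(y,X_1)$, and the runner-up tells them apart.

The maximum in (1) is also essential. If similarities were averaged over the description, any smooth curve could be absorbed into $H$.

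The main restriction is Assumption 1, which takes the place of sparsity and of assumptions on the structure of the confounding. It says that the hidden variables do not fix the free word vectors exactly. For static embeddings, our probabilities include the random draw of the free vectors, and the functions $H$ and $f_k$ must not depend on that draw. We claim nothing for an arbitrary fixed embedding.

The results concern the interval $I$, so they do not cover the value at similarity one, where the keyword itself appears. The constants depend on $d$ and $r$ and may be large. The bands in Corollary 1(a) require known bounds $M$ and $B$. We have not studied numerical performance.

## 6. Concluding Remarks

Under a smooth word distribution and a positive density of ties, the second-largest similarity splits a confounded high-dimensional GAM into separate bivariate problems. This gives identification, optimal rates, and simultaneous bands for the identity link used with log losses, and for the log link used with gamma and Poisson responses. Other links, and constants that remain moderate as the embedding dimension grows, are left for future work.

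## A. Appendix: Theory of the Runner-Up Estimator

In sections A.1 and A.2 we fix $j$ and drop it from $w_j,f_j,\tau_j,m_j,\mu_j$, and $\Delta_j$. Put $G=g^{-1}$, and let $\sigma$ be the uniform distribution on $\mathbb S$. Fix an open interval $J\supset[a,x_1]$ whose closure lies in $(-1,1)$.

Let $\|u\|_{r+1}$ be the largest $L^\infty$ norm among the weak derivatives of $u$ of orders $0,\dots,r+1$. On a convex domain, a function with finite norm has Lipschitz derivatives of order $r$. Its Taylor remainder of degree $r$ at distance $t$ is at most $C\|u\|_{r+1}t^{r+1}$.

### A.1 Identification

The first lemma shows that the kinks of the other keywords disappear on averaging.

**Lemma A.1.** *Let $1\le s\le M$. For $(b_1,\dots,b_s)\in\mathbb S^s$, put $z=(w\cdot b_1,\dots,w\cdot b_s)$ and*

$$\Theta=\sum_{k\ne j}\Phi_k(w_k\cdot b_1,\dots,w_k\cdot b_s)$$

*Suppose that each $\Phi_k:\mathbb R^s\to\mathbb R$ is $L_k$-Lipschitz in each argument, $|\Theta|\le2M$, $B_j<\infty$, and $d\ge3r+4$. Let $\phi$ have $C^{r+1}(\mathbb S^s)$ norm at most one. Then the image under $z$ of the measure $G(\Theta)\phi\,d\sigma^s$ has a density $R$ on $J^s$ with $\|R\|_{r+1}\le CB_j$. For the measure $\phi\,d\sigma^s$, the bound is $C$.*

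*Proof.* The last statement is the case $G=\exp$ with every $\Phi_k=0$. For the first, by duality it is enough to show that

$$\Big|\int(\partial^\iota\psi)(z)\,G(\Theta)\phi\,d\sigma^s\Big|\le CB_j\int|\psi(z)|\,dz\tag{A.1}$$

for all $\psi\in C_c^\infty(J^s)$ and all multi-indices with $|\iota|\le r+1$. Mollifying the $\Phi_k$ does not increase their Lipschitz constants, and it approximates $\Theta$ uniformly. We may therefore assume that they are smooth and that $|\Theta|\le3M$.

*Step 1: vector fields.* Let $K$ be a set of at most $r$ other keywords with $\tau(K)>0$. Let $u$ be the unit vector along the component of $w$ orthogonal to these keywords. Let $v(b)$ be the component of $b$ orthogonal to these keywords and to $w$. Define

$$V_K(b)=\frac1{\tau(K)}\Big(u-(u\cdot b)\frac{v(b)}{|v(b)|^2}\Big)$$

Direct calculation gives

$$b\cdot V_K=0,\qquad w\cdot V_K=1,\qquad w_k\cdot V_K=0\quad(k\in K)\tag{A.2}$$

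So $V_K$ is tangent to the sphere. It raises the similarity with $w$ at unit speed and leaves the similarities with the keywords in $K$ unchanged.

Put $\rho_K=\min_l|v(b_l)|\le1$. Both $\rho_K$ and $\tau(K)$ are non-increasing in $K$. At each $b_l$, the derivatives of $V_K$ of order $i\le r+1$ are at most $C\tau(K)^{-1}\rho_K^{-1-i}$.

Under $\sigma$, write $b_l=z_lw+(1-z_l^2)^{1/2}\omega_l$. Then $z_l$ has a bounded density, and $\omega_l$ is independent of it and uniform on the unit sphere of $w^\perp$. The range of $v$ has dimension at least $d-r-1\ge2r+3$, so $\mathbb P(|v(\omega_l)|\le t)\le Ct^{2r+3}$. Since $1-z_l^2\ge c$ on $J$, it follows that

$$\int|\psi(z)|\,\rho_K^{-2r-2}\,d\sigma^s\le C\int|\psi(z)|\,dz\tag{A.3}$$

*Step 2: integration by parts.* We claim that, for $|\iota|=\ell\le r+1$, the integral on the left of (A.1) is a finite sum of terms

$$\int\psi(z)\,G^{(|K|)}(\Theta)\,A\,\tilde\phi\,d\sigma^s\tag{A.4}$$

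where $K$, $A$, and $\tilde\phi$ do not depend on $\psi$ and have the following properties.

1. We have $|K|\le\ell$, and each $K$ occurs in at most $(r+2)^\ell$ terms.
2. The factor $A$ is a product of one first partial derivative of each $\Phi_k$, $k\in K$.
3. There is a set $K'\subset K$ with $|K'|\le(\ell-1)_+$ such that, where $\rho_{K'}>0$, the derivatives of $\tilde\phi$ of order $i\le r+1-\ell$ are continuous and at most $C\tau(K')^{-(\ell-1)_+}\rho_{K'}^{-2\ell-i}$.

Terms with some $L_k=0$, $k\in K$, vanish. For the identity link, so do terms with $|K|\ge2$. We discard both kinds. Every remaining $K$ appears in (4), and hence has $\tau(K)>0$.

The claim is trivial for $\ell=0$. To pass from $\ell\le r$ to $\ell+1$, replace $\psi$ by $\partial_l\psi$ in (A.4), and let $V=V_K$ act on the variable $b_l$. By (A.2), the derivative of $\psi(z)$ along $V$ is $(\partial_l\psi)(z)$, and the derivative of $A$ along $V$ is zero. Integration by parts on the sphere turns the term into

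$$-\int\psi(z)A\Big\{G^{(|K|)}(\Theta)\operatorname{div}(\tilde\phi V)+G^{(|K|+1)}(\Theta)\sum_{k\notin K\cup\{j\}}(\partial_l\Phi_k)(w_k\cdot V)\tilde\phi\Big\}\,d\sigma^s$$

To justify this at the singularities, first insert a smooth cut-off that vanishes for $\rho_K\le\varepsilon$, equals one for $\rho_K\ge2\varepsilon$, and has gradient at most $C/\varepsilon$. Differentiating the cut-off contributes at most a fixed multiple of $\int|\psi|\rho_K^{-2r-2}1\{\rho_K\le2\varepsilon\}\,d\sigma^s$. By (A.3), this tends to zero, and the other terms converge by dominated convergence.

The new terms have the form (A.4), with sets $K$ or $K\cup\{k\}$. Property 2 is clear. Property 3 follows from the product rule, with the old $K$ as the new $K'$; for $\ell=0$ we use $\tau(\emptyset)=1$. Property 1 holds because each new set arises from at most $r+2$ old ones. This proves the claim.

Finally, $|G^{(|K|)}(\Theta)|\le C$ and $|A|\le\prod_{k\in K}L_k$. By property 3 and (A.3), the term (A.4) is at most $C\tau(K)^{-r}\prod_{k\in K}L_k\int|\psi|$ in absolute value. Summing over the terms gives (A.1). ∎

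**Lemma A.2.** *Under Assumptions 1–3 with $B_j\le B$, there are functions $\nu$ and $\bar\nu$ such that, for $x\in I$ and $0\le t\le c$,*

$$g(m(x,t))=f(x)+g(\nu(x,x-t)),\qquad g(\mu(x))=f(x)+g(\bar\nu(x))\tag{A.5}$$

*The function $\nu$ is defined within distance $2c$ of $\{(x,x):x\in I\}$, and $\nu(u,v)=\nu(v,u)$. Moreover, $\|\nu\|_{r+1},\|\bar\nu\|_{r+1}\le CB$ and $|g(\nu)|,|g(\bar\nu)|\le3M$. For these $x$ and $t$, both $q_j(x,t)$ and the density of $X_j$ on $F_j$ lie between $c$ and $C$.*

*Proof.* Condition on the claim index $i$ and on $\xi_i$. Choose $s$ free positions and hold all the other vectors fixed. Then $\Theta=\sum_{k\ne j}f_k(X_{ik})$ has the form in Lemma A.1, with

$$\Phi_k(u_1,\dots,u_s)=f_k\big(\max\{u_0,u_1,\dots,u_s\}\big)$$

Here $u_0$ is the best similarity of $w_k$ among the fixed words, or $-1$ if there are none, and $f_k$ is extended by constants outside $[-1,1]$.

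The function $G(H+\Theta)\pi_i$ equals $H\pi_i+\Theta\pi_i$ or $e^\Theta(e^H\pi_i)$. Lemma A.1 therefore shows that the images under $z$ of $\pi_i\,d\sigma^s$ and $G(H+\Theta)\pi_i\,d\sigma^s$ have densities with norms at most $C$ and $CB$, respectively. Multiply these densities by the indicator that all the fixed words have similarity at most $a$ with $w$. Then integrate over the other free vectors, over $\xi_i$, and over $i$. Both bounds are preserved.

Take $s=2$ and sum over *ordered* pairs of free positions. This gives two symmetric functions $Q_0,Q_1$ on $J^2$, with $\|Q_0\|_{r+1}\le C$ and $\|Q_1\|_{r+1}\le CB$. On $E_j$, exactly one ordered pair lists the winner and then the runner-up, almost surely. Hence $q_j(x,t)=Q_0(x,x-t)$ whenever $x-t>a$. Since $Q_0$ is Lipschitz, Assumption 3 gives $Q_0\ge1/(2M)$ within a fixed distance of $\{(x,x):x\in I\}$.

Put $\nu=Q_1/Q_0$ there. It is symmetric and $\|\nu\|_{r+1}\le CB$. Also, $\nu(x,x-t)$ is the conditional mean of $G(H+\Theta)$ given $X_j=x$, $T_j=t$, and $E_j$. For both links, (3) now gives the first part of (A.5). The bound on $g(\nu)$ follows from $|H+\Theta|\le3M$.

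For $\mu$, sum over all non-empty sets of free positions and over the choice of the winner. Set the winner's similarity to $x$ and integrate the other $s-1$ similarities over $(a,x)$. The substitution $z_l=a+(x-a)u_l$ shows that the two norm bounds are preserved. The first resulting function is the density of $X_j$ on $F_j$. It is at least $\int_0^cq_j(x,t)\,dt$, so it is bounded below. Taking $\bar\nu$ to be the ratio of the two functions completes the proof. ∎

*Proof of Theorem 1.* Put $\kappa=g(\nu)$. This function is symmetric and continuously differentiable, so its two partial derivatives agree on the diagonal. By (A.5),

$$2\,\partial_tg(m(x,t))\big|_{t=0}=-2\,\partial_2\kappa(x,x)=-\frac{d}{dx}\kappa(x,x)$$

Integrate from $x_0$ to $x$ and add $g(m(x,0))=f(x)+\kappa(x,x)$. This gives (5) with $c_j=\kappa(x_0,x_0)$. ∎

### A.2 The upper bound

We use the inequality of Finner (1992). If $U_1,\dots,U_n\ge0$ are functions of independent elements, none of which enters more than $\chi$ of them, then $\mathbb E\prod_iU_i\le\prod_i(\mathbb EU_i^\chi)^{1/\chi}$.

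Let $W_i$ be a function of the $i$th triple, and suppose that $n^{-1}\sum_i\mathbb E|W_i|^l\le l!\,vb^{l-2}$ for all $l\ge2$. Put $\bar W=n^{-1}\sum_i(W_i-\mathbb EW_i)$. Finner's inequality and $\log x\le x-1$ give, for $|\lambda|<1/b$,

$$\log\mathbb E\exp(\lambda N\bar W)\le\frac1\chi\sum_i\mathbb E\big[\exp(\lambda W_i)-1-\lambda W_i\big]\le\frac{Nv\lambda^2}{1-b|\lambda|}$$

By Chernoff's bound, with probability at least $1-2\exp(-u)$,

$$|\bar W|\le C\big(\sqrt{vu/N}+bu/N\big)\tag{A.6}$$

**Lemma A.3.** *Suppose that Assumptions 2 and 4 hold. Consider least squares fits on $k_0$ disjoint intervals or rectangles, each of volume $V$, on which the pooled regressor density lies between $c$ and $C$. Let $\hat\beta_k$ and $\beta_k$ be the sample and population coefficients in box $k$, after rescaling it to the unit interval or square. Put $\zeta=\sqrt{\Lambda/(NV)}$.*

*(a) We have $|\beta_k|\le C$. The uniform distance between the population fit and the regression function is at most $C$ times that of the best polynomial of degree at most $r$.*

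*(b) Fix $A\ge1$ and non-random vectors with $|a_k|\le1$. If $\zeta\le c$, then with probability at least $1-\exp(-A\Lambda)$,*

$$\max_k|\hat\beta_k-\beta_k|\le C\zeta,\qquad\Big|\sum_ka_k^T(\hat\beta_k-\beta_k)\Big|\le C\big(\zeta\sqrt{k_0}+\zeta^2k_0\big)$$

*In (b), the constants also depend on $A$.*

*Proof.* Let $P_{ik}$ be the vector of rescaled monomials for claim $i$ if it is used in box $k$, and zero otherwise. Define

$$\hat\Gamma_k=\frac1{nV}\sum_iP_{ik}P_{ik}^T,\qquad \hat s_k=\frac1{nV}\sum_iP_{ik}(y_i-\beta_k^TP_{ik})$$

By the density bounds, the eigenvalues of $\Gamma_k=\mathbb E\hat\Gamma_k$ lie between $c$ and $C$. The population projection is therefore bounded in the uniform norm. It also reproduces polynomials, which proves (a).

The normal equations give $\mathbb E\hat s_k=0$. Apply (A.6) to each entry of $\hat\Gamma_k$ and $\hat s_k$, with $v,b\le C/V$ and $u$ a large multiple of $\Lambda$. Since $k_0\le C/V\le Cn$, a union bound gives $|\hat\Gamma_k-\Gamma_k|+|\hat s_k|\le C\zeta$ for all $k$. Hence

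$$\hat\beta_k-\beta_k=\hat\Gamma_k^{-1}\hat s_k=\Gamma_k^{-1}\hat s_k+O(\zeta^2)$$

This proves the first bound. The boxes are disjoint, so (A.6) applies to $\sum_ka_k^T\Gamma_k^{-1}\hat s_k$ with $v\le Ck_0/V$ and $b\le C/V$. Adding the $k_0$ remainders proves the second. ∎

*Proof of Theorem 2.* Since $B\ge1$ and $e_2\le c$, the bandwidth $\eta$ is small enough for Lemma A.2 to apply. Put $\epsilon=\eta\delta$. The columns have width of order $\epsilon$, and there are $k_0\le C/\epsilon\le Cn$ of them. Let $m^*,\mu^*$ be the population versions of the stage 2 fits, and let $\Delta^*$ be (6) computed from them.

*Step 1: approximation error.* Within a column, replacing $f(x)$ in (A.5) by its value at one point changes $m$ and $\mu$ by at most $C\epsilon$. The results are affine functions of $\nu$ and $\bar\nu$ with bounded coefficients. Taylor's theorem and Lemma A.3(a) give

$$|m^*-m|+|\mu^*-\mu|\le C(\epsilon+B\eta^{r+1})=C\eta e_2\tag{A.7}$$

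For the log link, $m$ and $\mu$ are bounded away from zero. Hence so are $m^*$ and $\mu^*$, and the first three derivatives of $g$ are bounded near their values.

Fix $x$. The Taylor polynomial of degree $r$ of $m(x,\cdot)$ at zero is within $CB\eta^{r+1}$ of that function on $[0,\eta]$. It is therefore within $C\eta e_2$ of the polynomial $m^*(x,\cdot)$. Markov's inequality for polynomials gives

$$|\partial_tm^*(x,0)-\partial_tm(x,0)|\le Ce_2,\qquad|\partial_tm^*(x,0)|\le C/\eta$$

Together with (A.7), this shows that the integrand in $\Delta^*$ is within $Ce_2$ of the integrand in (5).

The remaining part of $\Delta$ is

$$\gamma(x)=g(m(x,0))-g(\mu(x))=g(\nu(x,x))-g(\bar\nu(x))$$

in which $f$ has cancelled. We claim that $\|\gamma\|_{r+1}\le CB$. This is immediate for the identity link. For the log link, the functions $\nu(x,x)$ and $\bar\nu(x)$ lie between $c$ and $C$. By the Landau–Kolmogorov inequality, their derivatives of order $l\le r+1$ are at most $CB^{l/(r+1)}$, and the claim follows from the chain rule.

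The projection $\Pi$ is bounded in the uniform norm and reproduces polynomials, so $\|\Pi\gamma-\gamma\|_I\le CB\eta^{r+1}$. Using (A.7) once more,

$$\|\Delta^*-\Delta\|_I\le Ce_2\tag{A.8}$$

*Step 2: stochastic error.* The boxes for both stage 2 fits have volume at least $c\epsilon\eta$. In Lemma A.3 we therefore have

$$\zeta^2\le\frac{C\Lambda}{N\epsilon\eta}=C\epsilon,\qquad\zeta^2k_0\le C$$

Fix $x$. Expression (6) is a sum of integrals over the columns. The kernel of $\Pi$ is at most $C/\eta$, and differentiation in $t$ costs a factor $1/\eta$ in rescaled coordinates. So each column contributes a function of its two coefficient vectors whose first and second derivatives, near the population values, are at most $C\epsilon/\eta=C\delta$.

Expand these functions around the population values. By Lemma A.3(b), the linear terms sum to at most $C\delta(\zeta\sqrt{k_0}+\zeta^2k_0)\le C\delta$ in absolute value. The remainders sum to at most $C\delta\zeta^2k_0\le C\delta$. Thus $|\hat\Delta(x)-\Delta^*(x)|\le C\delta$.

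Apply this at the midpoint of every column. With $A$ large enough, the total failure probability is at most $\exp(-\Lambda)/2$. On the complementary event all the coefficients are bounded, so $\hat\Delta$ and $\Delta^*$ have Lipschitz constant at most $C/\eta$ within each block. They therefore vary by at most $C\delta$ within a column. Hence $\|\hat\Delta-\Delta^*\|_I\le C\delta$, and (A.8) gives the first bound in (8).

*Step 3: the marginal smoother.* By (A.5), $\mu$ equals $f+\bar\nu$ or $\exp(f)\bar\nu$. On a stage 1 bin, replace $f$ or $\exp(f)$ by its Taylor polynomial of degree $\lceil\alpha\rceil-1$. This changes $\mu$ by at most $Ch^\alpha$ and leaves a function with $\|\cdot\|_{r+1}\le CB$. By Lemma A.3, with probability at least $1-\exp(-\Lambda)/2$,

$$\|\hat\mu-\mu\|_I\le C\Big(h^\alpha+Bh^{r+1}+\sqrt{\Lambda/(Nh)}\Big)\le C(e_1+e_2)$$

The same bound holds after applying $g$, which proves the second bound in (8).

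Finally, under (7), both $B\eta^r$ and $\delta$ equal the second term of $\mathcal R(\Lambda/N,B)$. If $h<\eta$, both parts of $e_1$ equal the first term. If $h=\eta$, then $h^\alpha$ is at most the first term and $\sqrt{\Lambda/(Nh)}\le\delta$. ∎

### A.3 Optimality and the corollaries

*Proof of Theorem 3.* For the upper bound, use (7) with $\Lambda=\log(np)$, and truncate each $\hat f_j$ to $[-4M,4M]$, which contains the range of $f_j^\circ$. If $\mathcal R\le c$, Theorem 2 holds for all $j$ outside an event of probability at most $1/n$. That event adds at most $C/n$ to the risk. If $\mathcal R>c$, the bound is trivial.

For the lower bound, we use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that $k_0\ge2$ hypotheses and a null hypothesis are pairwise at least $2s$ apart in a semi-distance. Suppose also that each has Kullback–Leibler divergence at most $(\log k_0)/16$ from the null. Then the minimax risk is at least $s/5$.

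Let each description consist of two independent uniform words, and let $H=0$. Then $q_j(x,0)$ is a positive constant multiple of $(1-x^2)^{d-3}$, so Assumptions 1 and 3 hold for large $M$. Take normal responses of variance one for the identity link, and Poisson or exponential responses for the log link. Under the null, all curves vanish. A model with bounded linear predictor $\Psi$ then has divergence at most $Cn\,\mathbb E\Psi^2$ from the null.

*Step 1: the dictionary.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors, and let $W$ be the span of $\mathbf e_3,\dots,\mathbf e_{r+3}$. Let $u_1,\dots,u_{r+2}$ be the unit vertices of a regular simplex in $W$ centred at zero. For small $\theta>0$ and $1\le k\le k_0=\lfloor1/\theta\rfloor$, define cluster $k$ to consist of

$$w_{k0}=\cos(k\theta)\mathbf e_1+\sin(k\theta)\mathbf e_2,\qquad w_{kl}=(\cos\theta)w_{k0}+(\sin\theta)u_l\quad(1\le l\le r+2)$$

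Add the keyword $\mathbf e_{r+4}$. Fill the dictionary to size $p$ with inactive keywords in the span of $\mathbf e_{r+5}$ and $\mathbf e_{r+6}$.

The vectors $(1,u_l)$ form a basis of $\mathbb R\oplus W$, and $(1,0)$ is their average. Hence any $r+2$ of these $r+3$ vectors are linearly independent. Up to rescaling $w_{k0}$ by $\cos\theta$, cluster $k$ is their image under a map with singular values $\cos\theta$ and $\sin\theta$. So each member of a cluster is at distance at least $c\theta$ from the span of any $r+1$ others in it. A keyword outside the cluster is at distance at least $\cos\theta\sin\theta$ from the span of the whole cluster.

*Step 2: the crowding term.* Fix $0<\lambda\le1$. Under hypothesis $k$, let

$$f_{k0}(x)=\lambda x\cos\theta,\qquad f_{kl}(x)=-\frac{\lambda x}{r+2}\quad(1\le l\le r+2)$$

and let all other curves vanish. These hypotheses and the null are pairwise at least $c\lambda$ apart in the loss of (9). By step 1, each has $\max_jB_j\le1+C\lambda\theta^{-r}$ for both links.

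For any $w$, we have

$$\max(w\cdot b_1,w\cdot b_2)=\tfrac12w\cdot(b_1+b_2)+\tfrac12|w\cdot(b_1-b_2)|$$

Since $\sum_lu_l=0$, the linear parts cancel in the predictor. With $Z=(\cos\theta)w_{k0}\cdot(b_1-b_2)$ and $Z_l=(\sin\theta)u_l\cdot(b_1-b_2)$, what remains is

$$\Psi=\frac\lambda2\Big(|Z|-\frac1{r+2}\sum_l|Z+Z_l|\Big)$$

Now $|Z_l|\le2\theta$ and $\sum_lZ_l=0$. So $|\Psi|\le\lambda\theta$, and $\Psi=0$ whenever $|Z|\ge2\theta$. Since $Z$ has a bounded density,

$$\mathbb E\Psi^2\le C\lambda^2\theta^3\tag{A.9}$$

Put $u=(\log n)/n$, $\theta=(u/B^2)^{1/(2r+3)}$, and $\lambda=c_1B\theta^r$. The assumed range of $B$ gives $u^{1/3}\le\theta\le u^{1/(2r+3)}$ and $\lambda\le c_1$. For large $n$, the clusters therefore fit into the dictionary, and $\log k_0\ge c\log n$.

By (A.9), each divergence is at most $Cc_1^2\log n$. For small $c_1$, this is below $(\log k_0)/16$, Assumption 2 holds, and $B_j\le1+B/2\le B$. The risk is thus at least $cB\theta^r$, which is the second term of $\mathcal R$ up to a constant.

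*Step 3: the univariate term.* Put $h=u^{1/(2\alpha+1)}$. Under each hypothesis, give the keyword $\mathbf e_{r+4}$ one smooth bump of width $h$ and height $c_1h^\alpha$, placed on one of $\lfloor|I|/h\rfloor$ disjoint subintervals of $I$. Let all other curves vanish. For small $c_1$, Assumption 2 holds. Also $B_j\le2$, because this keyword is orthogonal to the others. Each divergence is at most $Cnc_1^2h^{2\alpha+1}=Cc_1^2\log n$. The risk is therefore at least $ch^\alpha$, which is the first term of $\mathcal R$ up to a constant. ∎

*Proof of Corollary 1.* By a union bound, (8) holds for all $j$ with probability at least $1-1/n$. On this event, $|\operatorname{osc}(\hat f_j)-\operatorname{osc}(f_j)|\le2e$, which proves (a). Part (b) follows from $f_j^\circ=g(\mu_j)+\Delta_j$ and one more union bound. ∎

*Proof of Corollary 2.* We may take $B=1+M\theta_n^{-r}$. The second term of $\mathcal R$ is then at most $C\{\log n/(n\theta_n^3)\}^{r/(2r+3)}$. The upper-bound argument for Theorem 3 proves sufficiency.

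Conversely, suppose that $n\theta_n^3/\log n$ is bounded along a subsequence. Use only the clusters of step 1, with $\theta$ a large constant multiple of $\{(\log n)/n\}^{1/3}$. All pairwise sines are then at least $\theta_n$. By (A.9), a sufficiently small constant $\lambda$ keeps the divergences below $(\log k_0)/16$, and $\sum_kL_k\le2\lambda\le M$. The risk stays above a positive constant along the subsequence. ∎

*Proof of Corollary 3.* The curves are bounded, so we may assume that $\mathcal R(\varepsilon^2,B)\le c$. From each model, generate $n$ independent claims whose response is the conditional mean plus standard normal noise. Assumption 2 holds after enlarging $M$. The divergence between the two laws $P,\tilde P$ of the observed sample is at most $C_1n\varepsilon^2$.

Let $n$ be the largest integer with $C_1n\varepsilon^2\le(\log n)/2$. Since $\varepsilon$ is small, $n>16$ and $(\log n)/n\le C\varepsilon^2$. Lemma 2.6 of Tsybakov (2009) states that $\int\min(dP,d\tilde P)\ge\frac12\exp\{-\mathrm{KL}(P,\tilde P)\}$. The overlap of the two laws is therefore at least $1/(2\sqrt n)>2/n$.

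Apply Theorem 2 with $\Lambda=\log n$ and the choices (7). Under each model, the same estimator is within $C\mathcal R(\varepsilon^2,B)$ of that model's target, except with probability at most $1/n$. If the two success events were disjoint, the overlap would be at most $2/n$. They therefore intersect, and the triangle inequality gives the result. ∎
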